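\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\C}[1]{\mathcal{#1}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\kl}{\operatorname{kl}}
\newcommand{\wt}[1]{\widetilde{#1}}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\title{Optimal Constants in Margin Bounds:\\ The Simplex is the Worst Case}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Preface}

This paper is about the constants in margin bounds, both for linear
classification rules in a Hilbert space and for PAC-Bayesian majority votes.
The regular simplex is known to be the configuration most easily shattered with
a margin. We ask whether it is also the worst case for the number of dichotomies
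and for generalization. We first show that it carries the largest possible
number of large margin dichotomies, up to a factor which does not depend on the
number of points. We then bound the Laplace transform of the largest penalized
deviation, by lowering the temperature in small steps, and show that the simplex
attains this bound asymptotically. Finally we deduce a margin bound whose
leading constant at small error rates is optimal, whatever the sample size and
the empirical error. Among rules of error rate $R$, those with margin $\gamma$
in a ball of radius $\varrho$ overfit like a finite set of
$R^{-\varrho^2/\gamma^2}$ rules.

\section*{Introduction}

A margin bound compares the error rate of a classification rule with the
proportion of training examples that it fails to classify with a given margin.
The last chapter of Catoni (2007) reaches such bounds in two steps. The first
one is geometric and loses nothing. His Theorem 4.2.4 gives the largest margin
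with which $n$ points of given variance can be shattered, and proves that the
regular simplex achieves it (see also Hush and Scovel, 2001). The second step
forgets the geometry. It keeps only a dimension, which is passed on to a general
combinatorial lemma. It is natural to wonder whether the simplex is still the
worst case in this second step. If so, the best possible margin bound can be
read off an explicit example, constant included.

Let us set up the notation. We observe independent pairs $Z_i=(X_i,Y_i)$,
$1\le i\le N$, with values in $\C Z=\C X\times\{-1,+1\}$ and distributions
$P_i$. We write $\PP$ for their joint distribution, and $\mu(f)$ for the
integral of a function $f$ with respect to a measure $\mu$. Each rule $w$ has a
normalized margin function $m_w:\C Z\to\mathbb R$, from which we define
\[
A_w=\{m_w\le 0\},\quad B_w=\{m_w<1\},\quad
R(w)=\frac1N\sum_{i=1}^N P_i(A_w),\quad
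r(w)=\frac1N\sum_{i=1}^N\one(Z_i\in B_w).
\]
Thus $R$ is the expected error rate and $r$ the empirical margin error rate.
All our upper bounds apply to the two following models.
\begin{itemize}
\item \emph{Linear rules.} Here $w$ ranges in a Hilbert space and
$m_w(z)=o(z)+\langle w,\psi(z)\rangle$, where $\|\psi(z)\|\le1$ and $o$ is a
fixed offset. We put $D(w,v)=\|w-v\|^2$. A Support Vector Machine with margin
$\gamma$, whose features lie in a ball of radius $\varrho$, corresponds to
$D(w,0)=\varrho^2/\gamma^2$.
\item \emph{Majority votes.} Here the rule is a probability measure $\rho$ on a
set of voters $f_\theta:\C X\to[-1,1]$, and
$m_\rho(x,y)=\gamma^{-1}y\int f_\theta(x)\rho(d\theta)$. We put
$D(\rho,\pi)=2\C K(\rho,\pi)/\gamma^2$, where $\C K$ is the Kullback divergence.
\end{itemize}
We fix a non-random centre $v_0$ (the origin, or the prior) and call
$D(w)=D(w,v_0)$ the complexity of $w$. To avoid measurability questions, the
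rules whose errors we bound range in an arbitrary countable set. Centres are not
restricted. The letter $C$ stands for numerical constants.

Deviations will be measured by the Kullback divergence between Poisson
distributions,
\[
\Delta(x,y)=x\log(x/y)-x+y .
\]
It is close to the Bernoulli divergence $\kl$ at small error rates, since for
$r\le R<1$
\begin{equation}\label{eq:compare}
\frac{(R-r)^2}{2R}\le\Delta(r,R)\le\kl(r,R)\le\frac{\Delta(r,R)}{1-R}.
\end{equation}
Our answer can now be stated. For an i.i.d.\ sample, with probability at least
$1-\epsilon$, every rule with $D(w)\le h$ and $r<R$ satisfies
\begin{equation}\label{eq:main}
N\Delta(r,R)\le\Bigl(1+C\frac{\log L}{L}\Bigr)
\Bigl(hL+\log\frac1\epsilon\Bigr),\qquad L=2+\log\frac1R .
\end{equation}
On the simplex, the left-hand side reaches $h(L-C\log L)$.

The order of magnitude in \eqref{eq:main} has a long history. Catoni's inductive
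bound (his Theorem 4.2.8) rests on the lemma of Alon et al.\ (1997), and its
complexity term is of order $h\log(N)\log(N/h)$. Rademacher averages give
$R-r\le2\sqrt{h/N}$ up to a confidence term (Bartlett and Mendelson, 2002), but
do not improve when $r$ is small. PAC-Bayesian arguments do improve, at the
price of a logarithm of $N$ (Langford, Seeger and Megiddo, 2001; Langford and
Shawe-Taylor, 2002; McAllester, 2003). The right order for linear rules was
found by Larsen and Schalburg (2025a), who matched a lower bound of Gr\o nlund,
Kamma and Larsen (2020). It is also known for votes on a finite set (Larsen and
Schalburg, 2025b), and for votes on a Vapnik--Cervonenkis class when $r=0$
(H\o gsgaard, 2026). These three results hold up to constant factors. We obtain
the optimal leading constant, and on the way a short proof of the first of them.
Recent work has also made the theory of the fat shattering dimension much
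sharper (Aiyer et al., 2026; Alon et al., 2026). However, the dimension of our
models can be as large as $4h$, and no argument using the dimension alone can
give a leading constant below $4$. Bounds for the maximum margin solution
itself, such as those of Hanneke and Kontorovich (2026), answer a different
question, since ours are uniform in $w$.

The proofs are built on three ideas.
\begin{itemize}
\item The first is to keep the penalty $cD(w,v)$ inside the Laplace transform,
and to take the worst centre $v$. Knowing on which side of the margin a point
lies allows us to move the centre closer to $w$.
\item The second is to branch, at a small rate, on the points where $w$
disagrees with the centre. Branching costs about $e^{-c}$, and outside the
branches it leaves a penalty on the amount of disagreement.
\item The third is to spend this penalty on lowering the temperature. This gives
a problem of the same kind with a larger value of $c$, so that the operation can
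be repeated.
\end{itemize}

Section 1 uses only the first idea. It contains the bound on the number of
dichotomies (Theorem \ref{thm:growth}) and an explicit inductive bound for
independent, non-identically distributed data (Theorem \ref{thm:first}). This is
the bound that we would try first on a small sample. Section 2 proves the
central inequality, Theorem \ref{thm:laplace}, and assumes that the sample is
i.i.d. Section 3 turns it into deviation bounds, and Section 4 gives the
matching lower bounds. As far as generalization is concerned, we prove that the
simplex is extremal only in the limit of small error rates. For a fixed value of
$R$, the exact worst case remains open.

\section{Basic inequalities}

\subsection{Moving the centre}

The next lemma is the only property of the two models needed for the upper
bounds. It is the usual progress inequality of on-line learning (Kivinen and
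Warmuth, 1997; Crammer et al., 2006).

\begin{lemma}\label{lem:move}
For any centre $v$ and any $z\in\C Z$, put $b=b(v,z)=\min\{1,[1-m_v(z)]_+\}$.
There are centres $v^+$ and $v^-$ such that, for any $w$,
\begin{align*}
D(w,v)&\ge D(w,v^+)+b^2 &&\text{when } z\notin B_w,\\
D(w,v)&\ge D(w,v^-)+(1-b)^2 &&\text{when } z\in A_w .
\end{align*}
\end{lemma}

\begin{proof}
For any real $t$ there is a centre $v_t$ such that, for any $w$,
\[
D(w,v)\ge D(w,v_t)+2t\bigl[m_w(z)-m_v(z)\bigr]-t^2 .
\]
For linear rules, take $v_t=v+t\psi(z)$ and expand the square. For votes, put
$g(\theta)=yf_\theta(x)$ and let $v_t$ have density proportional to
$\exp(t\gamma g)$ with respect to $v$. Then
$\C K(w,v)=\C K(w,v_t)+t\gamma\,w(g)-\log v(e^{t\gamma g})$, and the last
logarithm is at most $t\gamma\,v(g)+t^2\gamma^2/2$ by Hoeffding's lemma.

Take $v^+=v_b$ and $v^-=v_{b-1}$. If $b>0$ and $z\notin B_w$, then
$m_w(z)-m_v(z)\ge b$. If $b<1$ and $z\in A_w$, then $m_w(z)-m_v(z)\le b-1$. In
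the remaining cases $t=0$ and there is nothing to prove.
\end{proof}

Let us introduce the total weight of the two branches,
\[
\zeta(c)=\max_{0\le b\le1}\bigl[e^{-cb^2}+e^{-c(1-b)^2}\bigr],\qquad c>0 .
\]
Clearly $1\le\zeta(c)\le1+e^{-c/4}$. Let $H(x)=-x\log x-(1-x)\log(1-x)$. By the
duality between entropy and the $\log$-Laplace transform,
\[
\log\zeta(c)=\max_{b,x\in[0,1]}\bigl\{H(x)-c\bigl[(1-x)b^2+x(1-b)^2\bigr]\bigr\}
=\max_{0\le x\le1/2}\bigl\{H(x)-cx(1-x)\bigr\}.
\]
The function $x\mapsto(1-2x)^{-1}\log\frac{1-x}{x}$ is decreasing on $(0,1/2)$.
If we call $c_u$ its value at $u$, the last maximum for $c=c_u$ is therefore
reached at $x=u$, so that
\begin{equation}\label{eq:zeta}
\log\zeta(c_u)=H(u)-c_u\,u(1-u).
\end{equation}

\subsection{The number of large margin dichotomies}

Given $z_1,\dots,z_n$, let us say that $w$ \emph{cuts} $J\subset\{1,\dots,n\}$
when $z_i\in A_w$ for $i\in J$ and $z_i\notin B_w$ for $i\notin J$.

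\begin{thm}\label{thm:growth}
Let $h=nu(1-u)$, where $0<u<1/2$. The rules such that $D(w)\le h$ cut at most
$\exp[nH(u)]$ subsets of any $n$ points. When $nu$ is an integer, linear rules
with a constant offset cut at least $\exp[nH(u)]/\sqrt{8h}$ subsets of the
vertices of a regular simplex.
\end{thm}

\begin{proof}
Let $D_J(v)$ be the infimum of $D(w,v)$ over the rules cutting $J$. We claim that
$\sum_J e^{-cD_J(v)}\le\zeta(c)^n$ for any $v$. This is clear when $n=0$.
Otherwise, split the sum according to whether $n\in J$, apply Lemma
\ref{lem:move} to $z_n$, and use the induction hypothesis with the centres $v^-$
and $v^+$. The number of subsets is thus at most $e^{ch}\zeta(c)^n$, which is
$\exp[nH(u)]$ when $c=c_u$, by \eqref{eq:zeta}.

Conversely, let the vectors $\psi(z_i)=e_i$ be orthonormal and let $o=1-u$. Any
$J$ of size $nu$ is cut by $w=\sum_i[u-\one(i\in J)]e_i$, and $\|w\|^2=h$.
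Moreover $\binom{n}{nu}\ge\exp[nH(u)]/\sqrt{8nu(1-u)}$ (MacWilliams and Sloane,
1977, Chapter 10, Lemma 7).
\end{proof}

In particular at most $4h$ points can be shattered. This is the limiting case
$u=1/2$, which is the one treated in Catoni's theorem (with the variance of the
points in place of their radius). When $n/h$ is large,
$nH(u)=h\log(en/h)+o(h)$, whereas Sauer's lemma gives $4h\log[en/(4h)]$. The
induction is modelled on the on-line version of Sauer's lemma (Ben-David, P\'al
and Shalev-Shwartz, 2009). Hanneke and Kontorovich (2026) use a related
trade-off between entropy and the displacement of a mean separator.

\subsection{A first inductive bound}

Let $\lambda>0$, $a=\lambda/N$ and $q=1-e^{-a}$, and let
$\Phi_a(p)=-a^{-1}\log(1-qp)$, as in Catoni (2007). Consider
\[
\Lambda_i(w)=\frac{1-q\one(Z_i\in B_w)}{1-qP_i(A_w)},\qquad
V_i=\sup_v\PP\Bigl[\sup_w e^{-cD(w,v)}\prod_{j=i}^N\Lambda_j(w)\Bigr].
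\]
These quantities are finite, and $V_{N+1}\le1$. The definition of $\Lambda_i$
can be rewritten as
\[
\Lambda_i(w)=1-q+q\one(Z_i\notin B_w)+q\int\one(z\in A_w)\Lambda_i(w)\,P_i(dz).
\]
Let us insert this in $V_i$ and take the supremum in $w$ term by term. We apply
Lemma \ref{lem:move} to $Z_i$ in the second term and to $z$ in the third. As
both points have distribution $P_i$, we get
\[
V_i\le(1-q)V_{i+1}+q\max_{0\le b\le1}
\bigl[e^{-cb^2}V_{i+1}+e^{-c(1-b)^2}V_i\bigr].
\]
If $V_i\ge V_{i+1}$, the bracket is at most $\zeta(c)V_{i+1}+V_i-V_{i+1}$. In
all cases, therefore, $V_i\le\bigl\{1+\frac{q}{1-q}[\zeta(c)-1]\bigr\}V_{i+1}$.
By the concavity of the logarithm,
$\prod_i\Lambda_i\ge\exp\{\lambda[\Phi_a(R)-r]\}$. We have proved

\begin{thm}\label{thm:first}
For any independent sample and any positive constants $\lambda$ and $c$,
\[
\PP\Bigl\{\sup_w\exp\Bigl[\lambda\bigl\{\Phi_{\lambda/N}[R(w)]-r(w)\bigr\}
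-cD(w)\Bigr]\Bigr\}
\le\Bigl\{1+(e^{\lambda/N}-1)[\zeta(c)-1]\Bigr\}^N .
\]
\end{thm}

The only shadow points in this proof are errors of the rule under study. Shadow
samples made of errors were used by H\o gsgaard (2026) when $r=0$.

Taking $\lambda=N\log2$ and $c=c_u$, where $Nu(1-u)=h$, we see that with
probability at least $1-\epsilon$ any rule with $D(w)\le h$ satisfies
\[
R(w)\le2\Bigl\{1-2^{-r(w)}\exp\bigl[-H(u)+N^{-1}\log\epsilon\bigr]\Bigr\}.
\]
For a numerical illustration, let $N=1000$, $h=10$, $\epsilon=0.01$ and
$r(w)=0.2$. We obtain $R(w)\le0.363$. The Rademacher bound
$r+2\sqrt{h/N}+\sqrt{\log(1/\epsilon)/(2N)}$ gives $0.448$, and Theorem 4.2.8 of
Catoni (2007) is vacuous.

The logarithm of the right-hand side in Theorem \ref{thm:first} is linear in
$\lambda$ for small $\lambda/N$. When $R-r$ is much smaller than $R$, this
leaves a logarithm of $N$ in the bound. We will now make it quadratic.

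\section{Lowering the temperature}

\subsection{A family of partition functions}

From now on $P_i=P$ for all $i$, and we put $\mu=NP$. Consider a Poisson process
with intensity $\mu$, and let $n_w$ be the number of its points in $B_w$. We
want to bound
\[
\Xi(a,c)=\EE\Bigl\{\sup_w\exp\bigl[N(1-e^{-a})R(w)-a\,n_w-cD(w)\bigr]\Bigr\}.
\]
When $A_w=B_w$, this is a penalized supremum of likelihood ratios, of the kind
studied by Shtarkov (1987). Such quantities are usually bounded by chaining
(Cesa-Bianchi and Lugosi, 2001). We will instead embed $\Xi$ in a family which
is stable under a change of temperature.

For a non-negative function $F$ of a finite sequence of points, let
$\C S(F)=\sum_{n\ge0}\frac1{n!}\int F(z_1,\dots,z_n)\,d\mu^{\otimes n}$. Thus
$e^{-\mu(\chi)}\C S[F\prod_i\chi(z_i)]$ is the expectation of $F$ under the
Poisson process with intensity $\chi\mu$. Let us call a \emph{pair} two
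measurable functions $\beta\le\alpha$ on $\C Z$, bounded and bounded away from
$0$. Given a pair and a bounded function $\nu\ge0$, let $\omega_w$ be equal to
$\beta$ on $B_w$ and to $\alpha$ elsewhere, and put
\begin{align*}
V_v(\alpha,\beta,\nu,c)&=e^{-\mu(\alpha)}\,\C S\Bigl\{\sup_w
\exp\bigl[\mu(\nu\one_{A_w})-cD(w,v)\bigr]\prod_i\omega_w(z_i)\Bigr\},\\
V(\alpha,\beta,c)&=\sup_vV_v(\alpha,\beta,\alpha-\beta,c).
\end{align*}
Then $\Xi(a,c)\le V(1,e^{-a},c)$. Moreover
$V(\alpha,\beta,c)\le e^{\mu(\alpha-\beta)}<\infty$, because
$\omega_w\le\alpha$.

\subsection{Branching}

\begin{lemma}\label{lem:branch}
Let $(\alpha,\beta)$ be a pair, let $\nu=\alpha-\beta$, and let $s$ and $t$ be
measurable functions with $0\le s\le\nu$ and $0\le t\le\nu$. For any centre $v$,
putting $b=b(v,\cdot)$,
\[
V_v(\alpha,\beta,\nu,c)\le e^{-\mu(s)}V_v(\alpha-s,\beta,\nu-t,c)
+\mu\bigl[se^{-cb^2}+te^{-c(1-b)^2}\bigr]V(\alpha,\beta,c).
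\]
\end{lemma}

\begin{proof}
Let $\omega'_w=\omega_w-s\one_{B_w^c}$, $X=\mu(\nu\one_{A_w})$ and
$T=\mu(t\one_{A_w})$. Expanding the difference of the two products, and using
$1\le e^{-T}+T$, we get
\[
e^X\prod_i\omega_w(z_i)\le e^{X-T}\prod_i\omega'_w(z_i)
+Te^X\prod_i\omega_w(z_i)
+e^X\sum_i(s\one_{B_w^c})(z_i)\prod_{j\ne i}\omega_w(z_j).
\]
Multiply by $e^{-cD(w,v)}$, take the supremum in $w$ term by term, and apply
$e^{-\mu(\alpha)}\C S$. The first term gives
$e^{-\mu(s)}V_v(\alpha-s,\beta,\nu-t,c)$. In the second one, write $T$ as an
integral in $z$. By Lemma \ref{lem:move},
\[
\one_{A_w}(z)e^{-cD(w,v)}\le e^{-c[1-b(z)]^2}e^{-cD(w,v^-)},
\]
where $v^-$ depends only on $v$ and $z$. This term thus contributes at most
$\mu[te^{-c(1-b)^2}]V(\alpha,\beta,c)$. For the third one, use the identity
$\C S\bigl[\sum_iF(z_i;(z_j)_{j\ne i})\bigr]=\int\C S[F(z;\cdot)]\,\mu(dz)$, and
then Lemma \ref{lem:move} with $v^+$. It contributes at most
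$\mu(se^{-cb^2})V(\alpha,\beta,c)$.
\end{proof}

Let us apply this lemma $n$ times in a row, always with $s=t=\nu/n$, where $\nu$
is the initial difference $\alpha-\beta$. With $\delta=\mu(\nu)/n$, each step
costs a factor $e^{-\delta}/[1-\delta\zeta(c)]$, and we end with
$V(\beta,\beta,c)\le1$. Letting $n$ go to infinity, we obtain the rough bound
\begin{equation}\label{eq:rough}
\log V(\alpha,\beta,c)\le\mu(\alpha-\beta)\,[\zeta(c)-1].
\end{equation}

\subsection{Changing the temperature}

\begin{lemma}\label{lem:cool}
Let $(\alpha',\beta)$ be a pair, $M$ a measurable set and $\kappa\ge1$. Let
$\chi$ be equal to $\beta$ on $M$ and to $\alpha'$ elsewhere, and put
\[
\wt\alpha=\chi(\alpha'/\chi)^\kappa,\qquad
\wt\beta=\chi(\beta/\chi)^\kappa,\qquad
\nu'=(\wt\alpha-\wt\beta)/\kappa .
\]
Then, for any centre $v$,
\[
V_v(\alpha',\beta,\nu',c)\le
\exp\bigl\{\mu[(\nu'+\beta-\alpha')\one_M]\bigr\}\,
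V(\wt\alpha,\wt\beta,\kappa c)^{1/\kappa}.
\]
\end{lemma}

\begin{proof}
Let $\omega'_w$ be built from $(\alpha',\beta)$, let $\EE_\chi$ refer to the
Poisson process with intensity $\chi\mu$, and let
\[
F=\sup_w\exp\bigl\{\mu[\nu'(\one_{A_w}-\one_M)]-cD(w,v)\bigr\}
\prod_i\frac{\omega'_w}{\chi}(z_i).
\]
By definition,
$V_v(\alpha',\beta,\nu',c)=\exp\{\mu[(\nu'+\beta-\alpha')\one_M]\}\EE_\chi(F)$.
The function $\chi$ is also equal to $\wt\beta$ on $M$ and to $\wt\alpha$
elsewhere, and $F^\kappa$ is the analogue of $F$ for
$(\wt\alpha,\wt\beta,\kappa\nu',\kappa c)$. As $\kappa\nu'+\wt\beta-\wt\alpha=0$,
the same identity reads
$V_v(\wt\alpha,\wt\beta,\kappa\nu',\kappa c)=\EE_\chi(F^\kappa)$. We conclude by
Jensen's inequality.
\end{proof}

We now combine the two operations, taking for $M$ the set where the centre
predicts an error. We also branch on both sides at some additional rate $\xi$,
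which compensates for the points where the centre is undecided. Let
\begin{align*}
\varphi(a)&=a-1+e^{-a}\le a^2/2,\\
\phi_\xi(c)&=\max_{0\le b\le1/2}
\Bigl[(1+\xi)e^{-c(1-b)^2}-\xi\bigl(1-e^{-cb^2}\bigr)\Bigr],\qquad\xi\ge0 .
\end{align*}
Note that $\Delta(\alpha,\beta)=\alpha\,\varphi[\log(\alpha/\beta)]$ and that
$0<\phi_\xi\le1+\xi$.

\begin{lemma}\label{lem:step}
Let $(\alpha,\beta)$ be a pair, and write $\Delta=\Delta(\alpha,\beta)$. Let
$\eta>0$ be such that $\eta\xi\log(\alpha/\beta)\le1$, and let $\kappa=1+\eta$.
For any centre $v$ there is a pair $(\wt\alpha,\wt\beta)$ such that
\begin{equation}\label{eq:growthpair}
\wt\alpha-\wt\beta\le\kappa(\alpha-\beta),\qquad
\log(\wt\alpha/\wt\beta)\le\kappa\log(\alpha/\beta),\qquad
\Delta(\wt\alpha,\wt\beta)\le\kappa^2\Delta,
\end{equation}
and
\[
V_v(\alpha,\beta,\alpha-\beta,c)\le
e^{-\eta\xi\mu(\Delta)}V(\wt\alpha,\wt\beta,\kappa c)^{1/\kappa}
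+\eta\,\mu(\Delta)\,[\xi+\phi_\xi(c)]\,V(\alpha,\beta,c).
\]
\end{lemma}

\begin{proof}
Let $M=\{b(v,\cdot)>1/2\}$, $\nu=\alpha-\beta$ and $d=\eta\xi\Delta$. Since
$\Delta\le\nu\log(\alpha/\beta)$, we have $d\le\nu$. Put $\alpha_1=\alpha-d$,
$\nu_1=\alpha_1-\beta$ and $\Delta_1=\Delta(\alpha_1,\beta)\le\Delta$. We define
$\alpha'$ separately on $M$ and outside $M$, and let $\wt\alpha$, $\wt\beta$ and
$\nu'$ be as in Lemma \ref{lem:cool}.

Outside $M$, take $\alpha'=\alpha_1$. With $a_1=\log(\alpha_1/\beta)$, we get
$\nu'=\alpha_1\int_0^{a_1}e^{-\kappa x}dx$. This is a decreasing convex function
of $\kappa$, equal to $\nu_1$ at $\kappa=1$. Therefore
\[
0\le\nu_1-\nu'\le\eta\alpha_1\int_0^{a_1}xe^{-x}dx
\le\eta\alpha_1\int_0^{a_1}(1-e^{-x})dx=\eta\Delta_1 .
\]
Moreover
$\Delta(\wt\alpha,\wt\beta)=\alpha_1\int_0^{\kappa a_1}(1-e^{-x})dx\le\kappa^2\Delta_1$,
because the integrand is concave and vanishes at $0$.

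On $M$, put $x_1=\nu_1/\beta$ and take
\[
\alpha'=\beta(1+\kappa x_1)^{1/\kappa}
=\beta\exp\int_0^{x_1}\frac{dx}{1+\kappa x},
\]
so that $\nu'=\nu_1$. This is a decreasing convex function of $\kappa$. At
$\kappa=1$ its value is $\alpha_1$ and its derivative is $-\Delta_1$. Therefore
$0\le\alpha_1-\alpha'\le\eta\Delta_1$. Moreover
$\Delta(\wt\alpha,\wt\beta)=\beta\int_0^{\kappa x_1}\log(1+x)dx\le\kappa^2\Delta_1$,
for the same reason as above.

In both cases $\beta\le\alpha'\le\alpha$ and $0\le\nu'\le\nu$, which completes
the proof of \eqref{eq:growthpair}. Put $s=\alpha-\alpha'$ and $t=\nu-\nu'$. We
have shown that
\[
s=d,\quad t\le d+\eta\Delta\quad\text{outside }M,\qquad\quad
t=d,\quad s\le d+\eta\Delta\quad\text{on }M .
\]
As $b\le1/2$ outside $M$ and $1-b<1/2$ on $M$, it follows that
\[
se^{-cb^2}+te^{-c(1-b)^2}\le\eta\Delta\,[\xi+\phi_\xi(c)]
\]
everywhere. Apply Lemma \ref{lem:branch}, and then Lemma \ref{lem:cool} to its
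first term. Since $\nu'+\beta-\alpha'=s-t$, the two exponential factors combine
into $\exp\{-\mu(s)+\mu[(s-t)\one_M]\}=e^{-\mu(d)}$.
\end{proof}

\subsection{Iterating}

Let us fix $a$, $c$ and $\xi$. For $y\ge1$, let $U(y)$ be the supremum of
$\log V(\alpha,\beta,yc)$ over the pairs such that
\[
\alpha-\beta\le y,\qquad\log(\alpha/\beta)\le ya,\qquad
\Delta(\alpha,\beta)\le y^2\varphi(a).
\]
The pair $(1,e^{-a})$ satisfies these conditions for $y=1$, so that
$\log\Xi(a,c)\le U(1)$.

Fix $Y>1$ and an integer $n$, and let $\kappa=1+\eta=Y^{1/n}$. For $n$ large
enough, Lemma \ref{lem:step} applies to every pair in the definition of $U(y)$,
for every $y\le Y$. By \eqref{eq:growthpair}, it produces pairs which enter the
definition of $U(\kappa y)$. Taking the supremum in $v$, we get
\[
\bigl\{1-\eta\mu(\Delta)[\xi+\phi_\xi(yc)]\bigr\}V(\alpha,\beta,yc)
\le\exp\bigl[-\eta\xi\mu(\Delta)+U(\kappa y)/\kappa\bigr].
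\]
When we take logarithms, the terms $\eta\xi\mu(\Delta)$ cancel. As
$\mu(\Delta)\le Ny^2\varphi(a)$, this leaves
\[
\frac{U(y)}{y}\le\frac{U(\kappa y)}{\kappa y}
+(\kappa y-y)\,N\varphi(a)\,\phi_\xi(yc)+O(\eta^2),
\]
where the constant in the last term depends only on $N$, $a$, $\xi$ and $Y$. Let
us add these inequalities for $y=\kappa^j$, $0\le j<n$, and let $n$ go to
infinity. Since $n\eta^2\to0$ and $\phi_\xi$ is continuous,
\[
U(1)\le\frac{U(Y)}{Y}+N\varphi(a)\int_1^Y\phi_\xi(yc)\,dy .
\]
By \eqref{eq:rough}, $U(Y)/Y\le N[\zeta(Yc)-1]$, which tends to $0$ when $Y$
goes to infinity. Thus $\log\Xi(a,c)\le N\varphi(a)G(c)$, where
\[
G(c)=\inf_{\xi\ge0}\frac1c\int_c^\infty\phi_\xi(x)\,dx .
\]

It remains to estimate $G$. The choice $\xi=0$ gives $G(c)\le4e^{-c/4}/c$. When
$c\ge20$, choose $\xi=1/c$. For $x\ge c$, put $\delta=(1+c)e^{-x/4}$, which is
less than $1/2$. The bracket defining $\phi_\xi(x)$ can be positive only if
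$1-e^{-xb^2}\le\delta$, and this implies $xb^2\le2\delta$. Hence
\[
\phi_\xi(x)\le(1+\xi)\exp\bigl(-x+\sqrt{8x\delta}\,\bigr),
\qquad\text{where}\quad x\delta\le c(1+c)e^{-c/4}.
\]
This proves

\begin{thm}\label{thm:laplace}
For any distribution $P$ and any positive constants $a$ and $c$,
\[
\log\Xi(a,c)\le N\,(a-1+e^{-a})\,G(c).
\]
Moreover $G(c)\le4e^{-c/4}/c$ for any $c$, and for $c\ge20$
\[
G(c)\le\Bigl(1+\frac1c\Bigr)\exp\Bigl[\sqrt{8c(1+c)}\,e^{-c/8}\Bigr]\frac{e^{-c}}{c}.
\]
In particular $G(c)\le[1+o(1)]e^{-c}/c$ when $c\to\infty$, and there is a
numerical constant $K\ge1$ such that $G(c)\le Ke^{-c}/c$ for any $c>0$.
\end{thm}

\section{Deviation bounds}

\subsection{Fixed parameters}

Let us realize the Poisson process as the first $N'$ terms of an i.i.d.\
sequence extending the sample, where $N'$ is an independent Poisson variable
with mean $N$. With probability at least $1/2$ we have $N'\le N$, and then
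$n_w\le Nr(w)$ for every $w$. Therefore
\[
\PP\Bigl\{\sup_w\exp\bigl[N(1-e^{-a})R-Nar-cD\bigr]\Bigr\}\le2\,\Xi(a,c),
\]
and Markov's inequality gives

\begin{cor}\label{cor:fixed}
For any i.i.d.\ sample and any positive constants $a$ and $c$, with probability
at least $1-\epsilon$, for any $w$,
\[
(1-e^{-a})R(w)\le a\,r(w)+\frac{cD(w)+\log(2/\epsilon)}{N}+\varphi(a)G(c).
\]
\end{cor}

For votes, $cD(\rho)=2c\,\C K(\rho,\pi)/\gamma^2$, and the inequality holds for
all posterior distributions at once. It is a counterpart, for the deterministic
vote, of Catoni's Theorem 1.2.6 for the randomized rule.

\subsection{Optimizing the parameters}

\begin{thm}\label{thm:uniform}
For any i.i.d.\ sample, with probability at least $1-\epsilon$, for any integer
$h\ge1$ and any $w$ such that $D(w)\le h$ and $r(w)<R(w)$,
\[
N\Delta[r(w),R(w)]\le\Bigl(1+C\frac{\log L}{L}\Bigr)
\Bigl(hL+\log\frac1\epsilon\Bigr),\qquad\text{where }L=2+\log\frac1{R(w)} .
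\]
\end{thm}

\begin{proof}
The function $\Gamma(a)=1-(1+a)e^{-a}$ increases from $0$ to $1$, and
$\Delta(r,R)=R\,\Gamma[\log(R/r)]$. We will use the two inequalities
\begin{equation}\label{eq:Gamma}
\varphi(a)\le(1+a)\Gamma(a),\qquad
(1-e^{-a})R-ar>R\,\Gamma(a)\quad\text{when }0<a<\log(R/r).
\end{equation}
The first one reduces to $e^a\ge1+a+a^2/2$, and the second one to $r<Re^{-a}$.

For integers $j\ge4$ and $h\ge1$, put $L_j=\sqrt j$, $p_j=e^{2-L_j}$,
$c_j=L_j+\log(8K)$, $\delta_j=\log(L_j)/L_j\le1/e$, and
\[
T=T_{j,h}=(1-\delta_j)^{-1}\bigl\{c_jh+\log[2j^2h(h+1)/\epsilon]\bigr\}.
\]
Whenever $T\le Np_je^{-1/L_j}$, define $a=a_{j,h}$ by $Np_j\Gamma(a)=T$. Then
\[
2e^{-a/2}\ge(1+a)e^{-a}\ge1-e^{-1/L_j}\ge\frac1{2L_j},
\]
so that $1+a\le8\log L_j$. By \eqref{eq:Gamma} and Theorem \ref{thm:laplace},
\[
N\varphi(a)G(c_j)\le(1+a)\frac{T}{p_j}\,\frac{Ke^{-c_j}}{c_j}\le\delta_jT .
\]
Apply Corollary \ref{cor:fixed} with $\epsilon/[j^2h(h+1)]$ in place of
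$\epsilon$, and take a union bound. With probability at least $1-\epsilon$, for
all $(j,h)$ for which $a$ is defined,
\begin{equation}\label{eq:grid}
N\bigl[(1-e^{-a})R(w)-a\,r(w)\bigr]\le T\qquad\text{whenever }D(w)\le h .
\end{equation}

Now let $w$ and $h$ be as in the statement, and let $j\ge4$ be the smallest
integer such that $L_j\ge L$. Then $L_j-1/L_j\le L$, so that
$p_j\le R\le p_je^{1/L_j}$. Suppose that $N\Delta(r,R)>e^{2/L_j}T$. Since
$\Delta(r,R)\le R$, this implies $T<Np_je^{-1/L_j}$, and $a$ is defined.
Moreover
\[
\Gamma[\log(R/r)]=\frac{\Delta(r,R)}{R}>\frac{T}{Np_j}=\Gamma(a),
\]
so that $a<\log(R/r)$. By \eqref{eq:Gamma}, the left-hand side of
\eqref{eq:grid} exceeds $NR\,\Gamma(a)\ge T$, a contradiction. Hence
$N\Delta(r,R)\le e^{2/L_j}T$. This gives the result, because
$c_jh+\log[2j^2h(h+1)]\le hL+Ch\log L$.
\end{proof}

Let us call $T$ the right-hand side in this theorem. By \eqref{eq:compare},
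\[
R\le r+\sqrt{2rT/N}+2T/N .
\]
Either $R\le h/N$, or $L\le2+\min\{\log(1/r),\log(N/h)\}$. We thus recover the
theorem of Larsen and Schalburg (2025a), together with its analogue for votes
with an arbitrary prior. When $R$ is small, the square root is
$[1+o(1)]\sqrt{2r\,[h\log(1/R)+\log(1/\epsilon)]/N}$.

A threshold chosen from the data does not change the leading constant. If the
margin is $\langle w,\psi(z)\rangle-y\tau$, we may assume that
$|\tau|\le\|w\|+1$. Round $\tau$ to the nearest multiple $\tau'$ of some small
$\eta$, and use the margin
$[\langle w,\psi(z)\rangle-y\tau'-\eta/2]/(1-\eta)$. This can only increase $R$
and decrease $r$. It multiplies $h$ by $(1-\eta)^{-2}$ and requires a union
bound on $O(\sqrt h/\eta)$ offsets.

\subsection{The separable case}

When $r=0$, we can also identify the second term of the expansion. Assume that
$\ell=\log(N/h)$ is larger than a suitable numerical constant. In Corollary
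\ref{cor:fixed}, take $a=\log\ell$ and $c=\ell-\log\ell+\log\log\ell$. Then
$1-e^{-a}=1-1/\ell$ and $N\varphi(a)G(c)\le Kh\ell/c\le2Kh$, leading to

\begin{cor}\label{cor:hard}
Let the sample be i.i.d.\ and let $\ell=\log(N/h)\ge C$. With probability at
least $1-\epsilon$, for any $w$ such that $D(w)\le h$ and $r(w)=0$,
\[
NR(w)\le h\bigl(\ell-\log\ell+\log\log\ell+C\bigr)+2\log(2/\epsilon).
\]
\end{cor}

Because of the term $-\log\ell$, this is smaller, for large $\ell$, than the
logarithm of the number of dichotomies in Theorem \ref{thm:growth}.

\section{Lower bounds on the simplex}

\subsection{The Laplace transform}

We show first that Theorem \ref{thm:laplace} is exact to first order, including
the factors $a-1+e^{-a}$ and $1/c$.

\begin{thm}\label{thm:lowlaplace}
For any positive $a$ and $c$ there are linear models, carried by orthonormal
vectors and the origin, such that
\[
\liminf_{N\to\infty}\frac1N\log\Xi(a,c)\ge[1-o(1)]\,(a-1+e^{-a})\,\frac{e^{-c}}{c},
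\]
where $o(1)$ tends to $0$ when $c\to\infty$, uniformly for bounded $a$.
\end{thm}

\begin{proof}
Let $\tau=(c+c^{3/4})/\varphi(a)$. Let the image of $\mu$ by $\psi$ give mass
$\tau$ to each of $\lfloor N/\tau\rfloor$ orthonormal vectors $e_j$, and the
remaining mass to the origin. Take $o=0$, $v_0=0$, and the rules
$w=\sum_{j\in J}e_j$, for which $D(w)=|J|$. The supremum defining $\Xi$ splits
into independent factors. The factor of the origin has mean $1$. The factor of
each $e_j$ has mean
\[
\EE\bigl[\max\{\Lambda,e^{-c}\}\bigr]=1+\EE\bigl[(e^{-c}-\Lambda)_+\bigr],
\]
where $\Lambda=\exp[(1-e^{-a})\tau-an]$ and $n$ is Poisson with mean $\tau$.
Now $-\log\Lambda$ has mean $c+c^{3/4}$. Its variance is
$a^2\tau\le(2+a)(c+c^{3/4})$, because $\varphi(a)\ge a^2/(2+a)$. By Chebyshev's
inequality, $\Lambda\le\exp(-c-c^{3/4}/2)$ with probability $1-o(1)$. Each of
these factors thus has mean at least $1+[1-o(1)]e^{-c}$.
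\end{proof}

\subsection{Deviations}

We will use the following inequality of Zubkov and Serov (2013). If $n$ is
binomial with parameters $N$ and $p$, and $k<Np$ is a non-negative integer, then
the probability that $n\le k$ is at least the probability that a standard normal
variable exceeds $\sqrt{2u}$, where $u=N\kl(k/N,p)$. It is therefore at least
$e^{-u}/(6\sqrt{1+u})$.

\begin{thm}\label{thm:lower}
There is a numerical constant $C$ with the following property. Let $N$ and $h$
be positive integers, let $0\le r_0<p\le e^{-2}$, and put $L=\log(1/p)$. Assume
that
\[
N\Delta(r_0,p)\le h(L-C\log L),\qquad\text{or that}\qquad
r_0=0\ \text{ and }\ Np\le h(L-C).
\]
Then there is a distribution on the vertices of a regular simplex for which,
with probability at least $0.9$, some linear rule satisfies $D(w)=h$,
$R(w)=p$ and $r(w)\le r_0$.
\end{thm}

\begin{proof}
Let $m=\lfloor h/p\rfloor$, let the vectors $\psi(z_j)=e_j$, $0\le j\le m$, be
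orthonormal, and let $o=1$. Give probability $p/h$ to each of $z_1,\dots,z_m$,
and the rest to $z_0$. Let $n_j$ be the number of sample points at $z_j$, and put
$x=Nr_0/h$ and $y=Np/h$. Call an index $j\ge1$ \emph{good} when $n_j\le x$. If
$J$ is made of $h$ good indices, then $w=-\sum_{j\in J}e_j$ has the required
properties.

Let us check that each index is good with probability at least $32p$, when $C$ is
large enough. Under the second assumption, this probability is
$(1-p/h)^N\ge\exp[-y/(1-p)]\ge e^{C-1}p$. Under the first one,
$\Delta(x,y)\le L-C\log L$, and
\[
\Delta(\lfloor x\rfloor,y)-\Delta(x,y)
=\int_{\lfloor x\rfloor}^x\log(y/t)\,dt\le1+\log(8L).
\]
Indeed, when $y\le8L$ the integral is at most $\int_0^1\log(8L/t)\,dt$. When
$y>8L$, \eqref{eq:compare} gives $y-x\le\sqrt{2yL}\le y/2$, so that
$\lfloor x\rfloor\ge y/4$ and the integrand is at most $\log4$. Using
\eqref{eq:compare} again,
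\[
u=N\kl\bigl(\lfloor x\rfloor/N,p/h\bigr)
\le\frac{\Delta(\lfloor x\rfloor,y)}{1-p}\le L-(C-1)\log L+5 .
\]
The inequality of Zubkov and Serov then gives a probability of at least
$e^{-5}L^{C-1}p/(6\sqrt{1+L})\ge32p$.

The number of good indices thus has mean $E\ge32pm\ge16h$. Given $n_j$, another
count $n_k$ is binomial with $N-n_j$ trials, so that the probability that $k$ is
good increases with $n_j$. The events under consideration are therefore
negatively correlated, and the variance of their number is at most $E$. By
Chebyshev's inequality, there are fewer than $h$ good indices with probability at
most $E/(E-h)^2<0.1$.
\end{proof}

The first assumption shows that the leading constant of Theorem
\ref{thm:uniform} cannot be improved, for any sample size and any empirical
error. The second one allows $Np\ge h(\ell-\log\ell-C)$, where $\ell=\log(N/h)$,
so that the first two terms of Corollary \ref{cor:hard} are exact.

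The offset is not essential. Let $e$ be one more orthonormal vector and let
$\eta^2=1/(1+\sqrt h)$. With
\[
\psi(z_j)=\eta e+\sqrt{1-\eta^2}\,e_j,\qquad
w=\frac e\eta-\frac1{\sqrt{1-\eta^2}}\sum_{j\in J}e_j,
\]
we get the same margins without offset, and $\|w\|^2=(1+\sqrt h)^2$. For votes,
let $\theta\in\{-1,+1\}^{m+1}$, let $f_\theta(x_j)=\theta_j$, and let all labels
be $+1$. Take for $\pi$ the product measure whose coordinates have mean $\gamma$,
and obtain $\rho$ by changing this mean to $0$ on $J$. The margins are again the
same, and $D(\rho,\pi)=-h\gamma^{-2}\log(1-\gamma^2)\le h/(1-\gamma^2)$. The
constant $2$ in $2\C K(\rho,\pi)/\gamma^2$ is thus optimal for small margins.

Let us end with the question that we have not settled. Let $N$ and $h$ grow in a
fixed ratio, and take the offset $1-R$, as in Theorem \ref{thm:growth}. A rule
with $r=0$ can then misclassify all the unobserved vertices of a simplex, and
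reach the error rate given by $R(1-R)/\log(1/R)=h/N$. Corollary \ref{cor:hard}
shows that nothing does worse, to two terms of the expansion, when $h/N$ is
small. We do not know whether this formula is the exact worst case for every
value of $h/N$.

\end{document}
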